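# Minimax Simulation Error for Stable Lipschitz IIR Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bai, Tempo and Liu proved that the kernel method recovers the one-step map of an exponentially input-to-output stable infinite impulse response (IIR) nonlinear system. We determine how accurately the same hypothesis allows the noise-free response to be recovered. The systems are bounded, have order $n\ge2$ and Lipschitz constant $L>1$, and forget initial conditions as $M\lambda^k$, where $M\ge\lambda^{-n-1}$. The data are $N$ samples with uniform white input and with noise that has a regular density and at most one eighth of the input amplitude. Along all noise-free responses from rest, the one-step map can be estimated at the rate $\varepsilon_N=(\log N/N)^{1/(2n+2)}$. We prove that the minimax simulation error, in the worst case over inputs, is nevertheless of exact order $\varepsilon_N^{\theta}$, with $\theta=\log(1/\lambda)/\log(L/\lambda)<1$. The lower bound holds for every method, and the kernel model attains it. Up to logarithmic factors, it already holds for the step response. For $n=1$ there is no loss.**

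***Index Terms*—Kernel method, minimax lower bound, nonlinear system identification, simulation error.**

## I. Introduction

An identified model can be used in two ways. In prediction, it receives measured past outputs and returns the next one. In simulation, it receives only the input and feeds back its own outputs. Simulation is what is needed to compute a step response or to try out a new input, and it is known to be the more delicate task [9].

For systems of unknown structure, most of the theory concerns prediction. Bai, Tempo and Liu [2] proved pointwise convergence of the kernel estimate for Lipschitz IIR systems that are exponentially input-to-output stable, and validated it by one-step predictions. Recursive estimates were studied in [16], and finite-sample bounds for nonparametric least squares were given in [17]. For simulation, the familiar results are upper bounds. A Lipschitz constant $L>1$ gives bounds that grow exponentially with the horizon [1], [15]. Bounds uniform in time are available under additional conditions in set membership identification [6], [8].

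The closest lower bounds known to us are those of Simchowitz, Pfrommer and Jadbabaie [11] for imitation learning. For stable dynamics, they prove exponential compounding of errors for restricted classes of learned policies. Their bound for unrestricted learners uses unstable dynamics, and they show that well spread data remove the difficulty.

This paper asks how far the result of [2] extends from prediction to simulation. The answer depends on the precise stability hypothesis. In [2], two solutions must be within $M\lambda^k$ of each other after $k$ steps. This bound need not be proportional to their initial distance, as it is in exponential incremental stability [13]. A small error may therefore grow until it meets the decaying envelope. Under the assumptions of Section II, which include a small noise amplitude, we prove the following.

1. For $n\ge2$, the minimax worst-case simulation error is of order $\varepsilon_N^\theta$, where $\varepsilon_N$ is the usual uniform rate of Lipschitz regression [12]. The exponent $\theta$ tends to zero as $\lambda\to1$ or $L\to\infty$. The lower bound applies to all methods, although the data cover every simulated trajectory with a density bounded away from zero.
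2. If incremental stability with a sufficiently large overshoot constant $\Gamma$ is also assumed, the exact order is $\varepsilon_N\min\{\Gamma,1/\varepsilon_N\}^{1-\theta}$.
3. Up to logarithms, the step response alone is as hard as the worst case in 1). A slightly weaker lower bound holds for a white test input.
4. The loss disappears for $n=1$. Model errors are also amplified only by a constant, in every moment, when model and system share the same white input and noise.

Section II states the problem and three supporting lemmas. Section III analyzes the kernel model. Section IV constructs two families of systems and derives the lower bounds, which are the main results. Section V treats the two cases without loss, and Sections VI and VII discuss the results and their limits.

## II. Preliminaries

We study the scalar system

$$y(k)=f(\phi(k))+v(k),\qquad \phi(k)=\big(y(k-1),\dots,y(k-n),u(k-1),\dots,u(k-n)\big),\tag{1}$$

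for $k\ge1$. The function $f$ is defined on $D=\mathbb R^n\times[-1,1]^n$, whose points are written $x=(y_1,\dots,y_n,u_1,\dots,u_n)$. Vectors carry the maximum norm. Fix

$$L>1,\qquad 0<\lambda<1,\qquad M\ge\lambda^{-n-1},\qquad 0<V\le 1/8 .$$

Input and noise sequences are *admissible* if $|u(k)|\le1$ and $|v(k)|\le V$. A solution starts *from rest* if $y(k)=0$ for $k\le0$ and $u(k)=0$ for $k<0$.

*Assumption II.1:* For some $\Gamma\in[1,\infty]$, $f$ belongs to the class $\mathcal F(\Gamma)$ defined by two conditions.

1) $f(0)=0$, $|f|\le1$, and $f$ is $L$-Lipschitz.
2) Any two solutions with the same admissible input and noise, whose initial output vectors are a distance $\Delta$ apart, satisfy
$$|y(k)-y'(k)|\le\min\{M,\Gamma\Delta\}\,\lambda^k,\qquad k\ge1.\tag{2}$$

For $\Gamma=\infty$ the right side is $M\lambda^k$, and we write $\mathcal F=\mathcal F(\infty)$.

*Assumption II.2:* The record $\{u(k-1),y(k)\}_{k=1}^N$ starts from rest. The input is iid uniform on $[-1,1]$. The noise is iid, independent of the input, and has mean zero. Its density $p$ vanishes outside $[-V,V]$ and is positive on $[-V/2,V/2]$. Moreover, $\sqrt p$ is Lipschitz on $\mathbb R$, and the set $\{0<\sqrt p\le t\}$ has measure $O(t)$.

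An example is $p(v)=\frac{15}{16V}(1-v^2/V^2)_+^2$.

Let $G_fu$ be the response of (1) from rest to the input $u$ when $v\equiv0$. A *simulator* $\hat G$ is any measurable rule that computes a number $\hat Gu(k)$ from the record, an input $u$ and a time $k$. It may use $p$ and all constants of the class, and it need not have the form (1). Its worst-case error is

$$\|\hat G-G_f\|=\sup_{|u|\le1}\ \sup_{k\ge1}|\hat Gu(k)-G_fu(k)| .$$

Define

$$\varepsilon_N=\Big(\frac{\log N}{N}\Big)^{\frac1{2n+2}},\qquad \theta=\frac{\log(1/\lambda)}{\log(L/\lambda)},\qquad \rho_N(\Gamma)=\varepsilon_N\min\{\Gamma,1/\varepsilon_N\}^{1-\theta}.$$

Thus $\rho_N(\infty)=\varepsilon_N^\theta$ and $L=(L/\lambda)^{1-\theta}$. Positive constants $c,C$, and the meaning of "large $N$", depend only on $n,L,\lambda,M,V,p$ and the kernel. They never depend on $f$ or $\Gamma$.

The first lemma balances growth at rate $L$ against forgetting at rate $\lambda$. This balance is a standard source of Hölder exponents; see [4], [7].

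*Lemma II.1:* Let $f\in\mathcal F(\Gamma)$. Let $\tilde y$ be the response from rest to $u$ when $v$ is replaced by a sequence $d$ with $|d(k)|\le t\le1$. Then

$$\sup_k|\tilde y(k)-G_fu(k)|\le Ct\min\{\Gamma,1/t\}^{1-\theta}.$$

*Proof:* Let $y^{j}$ be the response when $d$ is set to zero after time $j$. The sequences $y^j$ and $y^{j-1}$ agree before time $j$, differ by $d(j)$ at time $j$, and are noise-free afterwards. At time $j+i$ they differ by at most $\min\{tL^i,A\lambda^i\}$, where $A=\min\{M,\Gamma t\}\ge t$. Sum over $i$, splitting the sum where $(L/\lambda)^i=A/t$. The result is at most

$$\Big(\frac L{L-1}+\frac1{1-\lambda}\Big)\,t\,(A/t)^{1-\theta}.\qquad\square$$

Let $\mathcal H_k$ be the $\sigma$-field generated by $u(j),v(j)$ for $j<k$. Given $\mathcal H_k$, the regressor $\phi(k+n)$ has the bounded density $\pi(\phi(k),\cdot)$, where

$$\pi(x,x')=2^{-n}\prod_{i=0}^{n-1}p\big(y(k+i)-f(\phi(k+i))\big).\tag{3}$$

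All arguments here are read off from $\phi(k)=x$ and $\phi(k+n)=x'$. This density is Lipschitz in the output coordinates. Hence every $f\in\mathcal F$ meets the stability, Lipschitz and steady-state density hypotheses of [2].

Put $\delta=V/(4+4L)$. Let $R_f\subset D$ consist of the points within $\delta$ of a regressor of some noise-free response from rest. The next lemma shows that the data cover $R_f$.

*Lemma II.2:* There are constants $m_0$ and $c$ such that, for all $f\in\mathcal F$, $x\in R_f$, $0<t\le\delta$ and $k\ge1$,

$$\mathrm{Prob}\{\|\phi(k+m_0)-x\|\le t\mid\mathcal H_k\}\ge ct^{2n}.$$

*Proof:* Let $x$ be within $\delta$ of the regressor $\phi^\circ(s)$ of the noise-free response to $u^\circ$. Extended by zero to negative times, this response is still a solution, because $f(0)=0$.

Choose $m_0\ge3n$ with $M\lambda^{m_0-3n}\le\delta/2$. If $u(k+j)=u^\circ(s-m_0+j)$ and $v(k+j)=0$ for $0\le j<m_0-n$, then (2) gives

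$$\|\phi(k+m_0-n)-\phi^\circ(s-n)\|\le\delta/2 .$$

By Lipschitz continuity, this distance is at most $\delta$ whenever those inputs and noises are within a fixed small tolerance of the stated values. That event has conditional probability at least $c$.

On this event, take any $x'\in D$ within $2\delta$ of $\phi^\circ(s)$. Every argument of $p$ in $\pi(\phi(k+m_0-n),x')$ has modulus at most $2\delta(1+L)=V/2$, so this density is at least $c$. Finally, the ball of radius $t$ about $x$ in $D$ has volume at least $t^{2n}$. $\square$

The last lemma adapts the usual testing bounds [14] to bounded noise. Some care is needed because a shift of $p$ has infinite Kullback–Leibler divergence from $p$.

*Lemma II.3:* Let $f_0,\dots,f_m\in\mathcal F$. Suppose each $f_i-f_0$ is bounded by $h$ and vanishes outside a ball of radius $h$. Let $P_i$ be the law of the record under $f_i$. There is a constant $\kappa>0$ such that the following hold for large $N$.

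1) If $h=\kappa\varepsilon_N$ and $m\ge N^{1/(4n+4)}$, every test of $i\in\{1,\dots,m\}$ has average error probability at least $1/2$.
2) If $h=\kappa N^{-1/(2n+2)}$, then $\mathrm{TV}(P_1,P_0)\le1/2$.

*Proof:* For $|s|\le h$, let $p_s=p(\cdot-s)$ and $E_s=\{p_s>4p\}$. On $E_s$ we have

$$0<\sqrt{p_s}\le2(\sqrt{p_s}-\sqrt p)\le Ch .$$

Assumption II.2 therefore gives $\int_{E_s}p_s\le Ch^3$. Define the density

$$q_s=p_s\mathbf 1_{E_s^c}+p\int_{E_s}p_s .$$

Then $q_0=p$ and $\mathrm{TV}(p_s,q_s)\le Ch^3$. Off $E_s$, we have $(p_s-p)^2\le9p(\sqrt{p_s}-\sqrt p)^2$. Also $\int_{E_s}p\le Ch^3$. Hence $\mathrm{KL}(q_s\|p)\le\int(q_s-p)^2/p\le Ch^2$.

Let $Q_i$ be the law of the record when $y(k)-f_0(\phi(k))$ is drawn from $q_s$ with $s=(f_i-f_0)(\phi(k))$. Under both $P_i$ and $Q_i$, the regressor $\phi(k)$ has a bounded density for $k>n$, as in (3). The expected number of times with $s\ne0$ is thus at most $n+CNh^{2n}\le C'Nh^{2n}$. Stepwise coupling and the chain rule give

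$$\mathrm{TV}(P_i,Q_i)\le CNh^{2n+3},\qquad \mathrm{KL}(Q_i\|P_0)\le CNh^{2n+2}.$$

The first quantity tends to zero in both cases. In case 1), Fano's inequality bounds the average error under the $Q_i$ from below by

$$1-\frac{C\kappa^{2n+2}\log N+\log2}{\log m},$$

which exceeds $3/4$ for small $\kappa$ and large $N$. Case 2) follows from Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. $\square$

## III. The Kernel Model and Its Simulation Error

Let $K:\mathbb R^{2n}\to[0,1]$ be Lipschitz, positive on $(-1,1)^{2n}$ and zero elsewhere. As in [2], set

$$\hat f_N(x)=\frac{\sum_{k=1}^NK_k(x)y(k)}{\sum_{k=1}^NK_k(x)},\qquad K_k(x)=K\Big(\frac{x-\phi(k)}r\Big),$$

with $0/0=0$. We take the bandwidth $r=\varepsilon_N$.

*Theorem III.1:* Under Assumptions II.1 and II.2, for any $n\ge1$ and large $N$, with probability at least $1-1/N$,

$$\sup_{x\in R_f}|\hat f_N(x)-f(x)|\le C\varepsilon_N\qquad\text{and}\qquad\|G_{\hat f_N}-G_f\|\le C\rho_N(\Gamma).\tag{4}$$

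*Proof:* Write $S_0=\sum_kK_k(x)$ and $S_1=\sum_kK_k(x)v(k)$. When $S_0>0$,

$$|\hat f_N(x)-f(x)|\le Lr+|S_1|/S_0 .$$

Fix $x\in R_f$. By Lemma II.2, the number of times $k=1+jm_0\le N$ with $\|\phi(k)-x\|\le r/2$ stochastically dominates a binomial variable of mean at least $cNr^{2n}$. Therefore

$$S_0\ge cNr^{2n}=c\,r^{-2}\log N$$

except with probability $\exp(-cNr^{2n})$.

Since $K_k$ is $\mathcal H_k$-measurable and $K_k^2\le K_k$, Hoeffding's lemma gives $\mathbf E\exp(\pm rS_1-r^2V^2S_0/2)\le1$. Outside a further event of probability $2N^{-4n-2}$, it follows that

$$|S_1|\le rV^2S_0/2+(4n+2)r^{-1}\log N\le CrS_0 .$$

Apply these bounds on an $N^{-2}$-net of $R_f$ with $O(N^{4n})$ points. Both sums have Lipschitz constant $O(N/r)$ in $x$, so they change by $o(1)$ within each ball of the net, while $rS_0\to\infty$. This proves the first bound in (4).

As long as its regressors stay in $R_f$, the model response $G_{\hat f_N}u$ is a response of the true system to a disturbance of size $C\varepsilon_N$. By Lemma II.1, its error up to that time is at most $C\rho_N(\Gamma)$, which is below $\delta$ for large $N$. The next regressor is then also in $R_f$, and induction on time gives the second bound. $\square$

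The second bound in (4) uses only the two envelopes $L^k$ and $\lambda^k$, and might appear wasteful. We now show that for $n\ge2$ no method improves on it.

## IV. Examples and Lower Bounds

We want to hide a small bump in $f$ and let the dynamics amplify its effect. The obstacle is that the perturbed system must still satisfy (2). A bump that is narrow in all $2n$ coordinates reacts to every past output. If an amplified difference between two solutions could return to the bump, it would be amplified again, and forgetting would fail. We prevent this by placing the bump and the amplifier at different output levels.

Put $a=V/4$ and $z_i=y_i+2V$. Along a solution, write $z(k)=y(k)+2V$. Define

$$b(u)=\min\{(|u|-V)_+,\,2V\},\qquad \chi(u)=(|u|-3V)_+,$$

$$\Omega=\{x\in D:\ |y_i|\le a\ \text{for all }i,\quad u_1\ge1/2,\quad |u_i|\le V\ \text{for }i\ge2\}.$$

Let $w:D\to[0,a]$ be $L$-Lipschitz and constant on $\Omega$. Let $\beta:D\to[0,a]$ be $1$-Lipschitz and zero outside $\Omega$. Both examples have the form

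$$f(x)=-b(u_1)+\min\{\chi(u_1),\,w(x)+\beta(x)\}.\tag{5}$$

In particular,

$$f=0\ \text{ if }|u_1|\le V,\qquad f=-2V+w+\beta\ \text{ if }|u_1|\ge4V .\tag{6}$$

Since $4V\le1/2$, the second case includes $\Omega$, so $\beta$ enters $f$ additively. Our choices of $\beta$ are sums of bumps

$$\beta_{x,h}=(h-\|\cdot-x\|)_+$$

that are positive on disjoint subsets of $\Omega$.

*Lemma IV.1:* The function (5) satisfies part 1) of Assumption II.1. For two solutions with the same admissible input and noise, $e(k)=|y(k)-y'(k)|$ satisfies $e(k)\le2a$ for $k\ge1$, and

$$e(k)\le|w(\phi(k))-w(\phi'(k))|,\qquad k>n.\tag{7}$$

*Proof:* The continuous function $w+\beta$ equals a constant plus $\beta$ on the convex set $\Omega$, and equals $w$ elsewhere. Cutting segments at the boundary of $\Omega$ shows that it is $L$-Lipschitz. The same argument applies to $f$, which is $-b(u_1)$ for $|u_1|\le3V$ and $-2V+\min\{\chi,w+\beta\}$ for $|u_1|\ge3V$. The claims $f(0)=0$, $|f|\le1$ and $e(k)\le2a$ are immediate.

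If neither regressor is in $\Omega$, (7) follows from (5). Suppose instead that $\phi(k)\in\Omega$ and $k>n$. For $j\ge1$, the inequality $|u(j-1)|\ge3V$ implies

$$y(j)\le-2V+2a+V<-a .$$

Hence $|u(j-1)|<3V$ for $k-n\le j\le k-1$. At these times $y(j)=-b(u(j-1))+v(j)=y'(j)$. Thus $\phi(k)=\phi'(k)$ and $e(k)=0$. $\square$

*Example 1 (an amplifier timed by the input):* Let $n\ge2$ and $a_1=a(1-\lambda)$. Choose disjoint open intervals $I_0,I_1,\dots$ in $(1/2,1)$, where $I_j$ has center $t_j$ and half-length $a_1\lambda^j$. They fit because their total length is $2a$. Put $\psi_j(u)=(a_1\lambda^j-|u-t_j|)_+$. For $0\le J\le\infty$, define

$$g(u_1,u_2)=\sum_{j=1}^J\min\{\psi_j(u_1),\psi_{j-1}(u_2)\},\qquad w(x)=\min\{L(z_1)_+,\ g(u_1,u_2)\}.$$

At most one term of $g$ is nonzero at any point, so $g$ is $1$-Lipschitz. Hence $w$ is $L$-Lipschitz, takes values in $[0,a]$, and vanishes on $\Omega$.

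*Lemma IV.2:* For every allowed $\beta$, the system of Example 1 belongs to $\mathcal F(\Gamma)$ whenever $\Gamma\ge(L/\lambda)^{n+J}$.

*Proof:* By (7), for $k>n$,

$$e(k)\le\min\{Le(k-1),\ g(u(k-1),u(k-2))\}.$$

If $e(k)\ne0$, then $g$ is positive at all of the times $n+1,\dots,k$. The inputs $u(n-1),\dots,u(k-1)$ must then lie in intervals $I_j$ with consecutive increasing indices. The last index is at least $k-n$ and at most $J$. Thus $e(k)\le a_1\lambda^{k-n}$, and $e(k)=0$ for $k>n+J$. Combining this with $e(k)\le2a$ for $k\le n$, and with the general bound $e(k)\le L^k\Delta$, gives (2). $\square$

*Theorem IV.1:* Let $n\ge2$, let Assumption II.2 hold, and put $\Gamma_0=(L/\lambda)^n$.

1) For all large $N$, all $\Gamma\in[\Gamma_0,\infty]$ and every simulator $\hat G$, some $f\in\mathcal F(\Gamma)$ satisfies
$$\mathrm{Prob}\{\|\hat G-G_f\|\ge c\,\rho_N(\Gamma)\}\ge\tfrac12 .$$
2) For every sequence of simulators $\hat G_N$, there is a single $f\in\mathcal F$ with
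$$\limsup_{N\to\infty}\ \mathrm{Prob}\{\|\hat G_N-G_f\|\ge c\,\varepsilon_N^\theta\}\ge\tfrac12 .$$

*Proof:* Let $h=\kappa\varepsilon_N$ and $m=\lceil N^{1/(4n+4)}\rceil$. Since $mh\to0$, for large $N$ we have $h\le a_1$, and there are disjoint intervals $(s_i-h,s_i+h)\subset[-V/2,V/2]$, $i=1,\dots,m$. Let $J$ be the largest integer such that

$$(L/\lambda)^J\le\min\{\Gamma/\Gamma_0,\ a_1/h\}.$$

Then $J\ge0$ and

$$hL^J\ge L^{-1}h\min\{\Gamma/\Gamma_0,a_1/h\}^{1-\theta}\ge2c\,\rho_N(\Gamma).$$

Let $x_i$ be the point with $u_1=t_0$, $u_2=s_i$ and all other coordinates zero. In Example 1, let $f_0$ correspond to $\beta=0$ and $f_i$ to $\beta=\beta_{x_i,h}$. By Lemma IV.2, all these systems lie in $\mathcal F(\Gamma)$.

Apply the test input $u^i=(s_i,t_0,t_1,\dots)$, beginning at time $0$. By (6), $y(1)=0$, so $\phi(2)=x_i$ and $z(2)=\beta(x_i)$. For $1\le j\le J$,

$$z(2+j)=\min\{Lz(1+j),\,a_1\lambda^j\}=L^j\beta(x_i),$$

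because $hL^j\le a_1\lambda^j$. Under $f_l$, the response to $u^i$ at time $J+2$ is therefore $-2V+hL^J$ if $l=i$, and $-2V$ otherwise. A simulator whose errors on these $m$ numbers are all below $hL^J/2$ determines $l$. Part 1) now follows from Lemma II.3.

For part 2), use Example 1 with infinitely many terms in $g$. Choose $N_1<N_2<\cdots$ so sparse that the intervals $(s_i-h,s_i+h)$ for all these sample sizes can be placed disjointly. For each $N_l$, select one of its bumps uniformly and independently, and let $\beta$ be the sum of the selected bumps. Every resulting system is in $\mathcal F$.

Condition on all selections except the $l$th. The preceding argument applies, with the other bumps included in $f_0$. Thus, averaged over $\beta$, the probability of an error of at least $c\,\varepsilon_{N_l}^\theta$ on the test values for $N_l$ is at least $1/2$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/2$ for some $\beta$. $\square$

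Theorems III.1 and IV.1 determine the minimax error up to constants, uniformly in $\Gamma\ge\Gamma_0$. The test inputs in Example 1 are special, however. In the next example the system keeps time by itself, so ordinary inputs expose the loss.

*Example 2 (an amplifier timed by the output):* Let $n\ge2$, let $J\ge2$ be an integer, and put

$$\mu=\lambda\Big(1-\frac1J\Big),\qquad c_j=\frac a2\mu^j,\qquad\eta_j=\frac{(1-\lambda)c_j}{4J}.$$

Define the *plateaus* $B_0=[c_0-2\eta_0,\infty)$ and $B_j=[c_j-2\eta_j,c_j+2\eta_j]$ for $1\le j\le J$. The gap between $B_{j+1}$ and $B_j$ has length at least $(1-\mu)c_j(1-1/J)$.

Let $\sigma$ be the continuous function that equals $c_{j+1}$ on $B_j$, is affine on the gaps, and is constant to the left of $B_J$. It rises by $\mu(1-\mu)c_j$ across the gap just described, so it is $\lambda$-Lipschitz.

Since $(1-1/J)^J\ge1/4$, we have $\eta_j\ge a_2\lambda^j/J$ for $j\le J$, where $a_2=(1-\lambda)a/32$. Suppose that $h>0$ satisfies

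$$h\,J\,(L/\lambda)^J\le\lambda a_2/2.\tag{8}$$

Put $H_j=hL^j$ and $\omega_j=(\lambda/L)^{J-j}$. Then $H_j=h(L/\lambda)^J\lambda^j\omega_j$, and (8) yields

$$H_j\le\tfrac12\lambda\,\omega_j\eta_j,\qquad H_j\le\lambda^2\omega_j\eta_{j-1},\qquad1\le j\le J.\tag{9}$$

Define

$$\alpha_j(z)=\big(H_j-L|z-c_j-H_{j-1}|\big)_+,\qquad\gamma_j(z)=\min\Big\{1,\frac{\mathrm{dist}(z,\mathbb R\setminus B_j)}{\eta_j}\Big\},$$

$$w(x)=\sigma(z_1)+\sum_{j=1}^J\min\{\alpha_j(z_1),\,H_j\gamma_{j-1}(z_2)\}.\tag{10}$$

By (9), the tent $\alpha_j$ is supported in $[c_j,c_j+\eta_j]$, where $\sigma$ is constant, and $H_j\gamma_{j-1}$ is $1$-Lipschitz. Hence $w$ is $L$-Lipschitz. It takes values in $[0,a]$ and equals $c_1$ on $\Omega$.

*Lemma IV.3:* For every allowed $\beta$, the system of Example 2 belongs to $\mathcal F$.

*Proof:* Let $M_0=\lambda^{-n-1}\le M$. We prove two statements together by induction on $k$.

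- (A) $e(k)\le M_0\lambda^k$.
- (B) If $k>n$ and $z(k-1),z'(k-1)$ lie in the same plateau $B_j$, then $e(k)\le M_0\lambda^k\omega_j$.

For $k\le n+1$, (A) follows from $e(k)\le2a$. If the common plateau in (B) is $B_0$, then (7) gives $e(k)=0$. If it is $B_j$ with $j\ge1$, then $e(k)\le H_j\le\omega_j$. This proves (B) for $k=n+1$.

Let $k\ge n+2$, and suppose first that $z(k-1),z'(k-1)\in B_j$ with $j\ge1$. By (9) and (A),

$$H_j\,e(k-2)/\eta_{j-1}\le M_0\lambda^k\omega_j.\tag{11}$$

If one of $z(k-2),z'(k-2)$ is outside $B_{j-1}$, the sum in (10) is zero for that solution. For the other solution it is at most the left side of (11). If both are in $B_{j-1}$, then

$$e(k)\le\max\{Le(k-1),\ H_je(k-2)/\eta_{j-1}\},$$

and (B) at time $k-1$ gives $Le(k-1)\le LM_0\lambda^{k-1}\omega_{j-1}=M_0\lambda^k\omega_j$. In either case (B) holds at time $k$, and so does (A).

Suppose finally that $z=z(k-1)$ and $z'=z'(k-1)$ share no plateau. Let $d(z)$ be the distance from $z$ to the complement of $\bigcup_jB_j$. The segment between $z$ and $z'$ has length at least $d(z)+d(z')$ inside plateaus. Therefore

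$$|\sigma(z)-\sigma(z')|\le\lambda\big(e(k-1)-d(z)-d(z')\big).$$

Wherever $\alpha_j(z)>0$, we have $d(z)\ge\eta_j$, so by (9) the sum in (10) is at most $\lambda d(z_1)$. Hence $e(k)\le\lambda e(k-1)$, which gives (A). $\square$

*Theorem IV.2:* Let $n\ge2$ and let Assumption II.2 hold. For all large $N$ and every simulator $\hat G$, the following hold.

1) If $u$ is the unit step, some $f\in\mathcal F$ satisfies
$$\mathrm{Prob}\Big\{\sup_k|\hat Gu(k)-G_fu(k)|\ge c\,N^{-\frac\theta{2n+2}}(\log N)^{\theta-1}\Big\}\ge\tfrac14 .$$
2) If $u$ is iid uniform on $[-1,1]$ and independent of the record, then for every $k\ge C\log N$, some $f\in\mathcal F$ satisfies
$$\mathbf E|\hat Gu(k)-G_fu(k)|\ge c\,N^{-\frac{\theta+\nu}{2n+2}}(\log N)^{\theta-1},\qquad\nu=\frac{\log\frac1{1-4V}}{\log(L/\lambda)} .$$

*Proof:* Take $h=\kappa N^{-1/(2n+2)}$ and the largest $J$ satisfying (8). For large $N$, we have $2\le J\le C\log N$ and $(L/\lambda)^J\ge c/(h\log N)$. Hence

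$$hL^J\ge c\,h^\theta(\log N)^{\theta-1}.\tag{12}$$

Consider a noise-free solution of Example 2. Suppose that $\phi(s)\in\Omega$, that $t=\beta(\phi(s))\le h$, and that $|u(s)|,\dots,|u(s+J-1)|\ge4V$. Then $\gamma_0(z(s-1))=1$ and $z(s)=c_1+t$. The next $J$ regressors have $y_1<-a$, so they lie outside $\Omega$. Moreover,

$$\alpha_j(c_j+L^{j-1}t)=L^jt,\qquad\gamma_j(c_j+L^{j-1}t)=1 .$$

Induction using (6) and (10) gives

$$z(s+j)=c_{j+1}+L^jt,\qquad0\le j\le J.\tag{13}$$

For the unit step, $\phi(1)$ is the point $x^*\in\Omega$ with $u_1=1$ and all other coordinates zero. By (13), the choices $\beta=0$ and $\beta=\beta_{x^*,h}$ give responses that differ by $hL^J$ at time $J+1$. By Lemma II.3, the two laws of the record are within $1/2$ in total variation. Under one of them, the error is therefore at least $hL^J/2$ with probability at least $1/4$. With (12), this proves part 1).

For part 2), use all centers $x=(0,\xi)$ with $\xi\in(2h\mathbb Z)^n$, $\xi_1\in[5/8,7/8]$ and $|\xi_i|\le V/2$ for $i\ge2$. Let $\beta=\sum_x\tau_x\beta_{x,h}$, where the $\tau_x$ are independent fair bits. Assume $k\ge J+n+1$ and put $s=k-J$. Consider the event that the test input has three properties:

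- $(u(s-1),\dots,u(s-n))$ is within $h/2$ of one of the points $\xi$;
- $|u(s-n-1)|\le V$;
- $|u(s)|,\dots,|u(k-1)|\ge4V$.

Its probability is at least $c(1-4V)^J\ge ch^\nu$, because $(L/\lambda)^J\le1/h$.

On this event, (6) gives $y(s-1)=\dots=y(s-n)=0$ for every value of the bits. By (13), changing the bit at $x=(0,\xi)$ changes $G_fu(k)$ by at least $hL^J/2$. Conditionally on the test input and the other bits, Lemma II.3 then bounds the mean error from below by $hL^J/8$. Averaging and using (12) proves part 2). $\square$

We note two consequences.

1) The exponent for the step response is exact, by Theorem III.1. For $n=2$, $L=2$ and $\lambda=1/2$, the map $f$ is learned at rate $N^{-1/6}$ and the step response only at rate $N^{-1/12}$, up to logarithms. For $\lambda=0.9$, the second rate falls to about $N^{-0.022}$.
2) A white test input gives a polynomial loss whenever $L(1-4V)>1$, since then $\theta+\nu<1$. Also, $\nu\to0$ as $V\to0$.

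## V. Two Cases Without Loss

Both examples allow long stretches of expansion. Such a stretch cannot be repeated periodically, as the next lemma shows. Controlling growth through periodic orbits is a classical idea [5], [10], which we apply here to derivatives that are only measurable.

*Lemma V.1:* Let $f\in\mathcal F$. Suppose that a solution, its admissible input and its admissible noise all have period $t$, and that $f$ is differentiable in $(y_1,\dots,y_n)$ at each of its regressors. Then the Jacobian $A$ of the period map has spectral radius at most $\lambda^t$.

*Proof:* Translate the fixed point of the period map $\Phi$ to $0$. By (2), $\|\Phi^j(y)\|\le C\lambda^{tj}$ for all $y$ once $tj\ge n$. Together with continuity, this shows that orbits starting near $0$ stay near $0$.

Let $\rho>0$ be the spectral radius. Split $\mathbb R^n=E_1\oplus E_2$ according to the eigenvalues of modulus $\rho$ and the remaining ones. For small $\epsilon$, choose norms in which $A$ stretches $E_1$ by at least $\rho-\epsilon$ and $E_2$ by at most $\rho-3\epsilon$, and use their maximum on $\mathbb R^n$.

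Near $0$, we have $\|\Phi(y)-Ay\|\le\epsilon\|y\|$. There $\Phi$ preserves the cone in which the $E_1$ component dominates, and multiplies norms in this cone by at least $\rho-2\epsilon$. Hence $\rho-2\epsilon\le\lambda^t$. $\square$

*Theorem V.1:* Let $n=1$ and let Assumption II.2 hold. For every $f\in\mathcal F$ and large $N$, we have $\|G_{\hat f_N}-G_f\|\le C\varepsilon_N$ with probability at least $1-1/N$. This order is minimax over $\mathcal F$.

*Proof:* Work on the event (4). Fix $u$, and let $y=G_fu$, $\hat y=G_{\hat f_N}u$ and $e=|\hat y-y|\le\delta$. Set

$$\ell_k=|f(\hat y(k),u(k))-f(y(k),u(k))|/e(k),$$

with $\ell_k=0$ if $e(k)=0$. Then $e(k+1)\le\ell_ke(k)+C\varepsilon_N$. It suffices to prove $\ell_i\cdots\ell_j\le C\lambda^{j-i+1}$, and we may assume that all factors are positive.

By absolute continuity, there is a point $\xi_k$ between $y(k)$ and $\hat y(k)$ where $f(\cdot,u(k))$ has a derivative of modulus at least $\ell_k$. These points satisfy

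$$|\xi_{k+1}-f(\xi_k,u(k))|\le(1+L)\delta=V/4 .$$

Divide $[-2,2]$ into $m_1=\lceil8/V\rceil$ equal cells. Let $i'\le j$ be the last index for which $\xi_{i'}$ lies in the cell of $\xi_i$. If $i'>i$, repeating $\xi_i,\dots,\xi_{i'-1}$ and the corresponding inputs gives a periodic solution with noise at most $3V/4$. Lemma V.1 yields $\ell_i\cdots\ell_{i'-1}\le\lambda^{i'-i}$.

Bound $\ell_{i'}$ by $L$ and continue from $i'+1$. Each round eliminates one cell, so

$$\ell_i\cdots\ell_j\le(L/\lambda)^{m_1}\lambda^{j-i+1}.$$

For the lower bound, apply part 1) of Lemma II.3 to $f_0=0$ and $f_i=\lambda\beta_{(0,s_i),h}$, with points $s_i\in[1/2,1]$ spaced $2h$ apart. These contractions lie in $\mathcal F$. Under $f_l$, the response at time $1$ to $u(0)=s_i$ is $\lambda h$ if $i=l$, and zero otherwise. $\square$

*Theorem V.2:* Let $n\ge1$, $f\in\mathcal F$, $q\ge1$ and $\lambda<\lambda'<1$. Consider two solutions with the same initial inputs and with initial outputs a distance $\Delta$ apart. For $k\ge1$, let both be driven by the same random input and noise, distributed as in Assumption II.2. Then

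$$\big(\mathbf E|y(k)-y'(k)|^q\big)^{1/q}\le C\,\Delta\,(\lambda')^k,$$

where $C$ also depends on $q$ and $\lambda'$, but not on $M$.

*Proof:* We may take $q$ to be an even integer. Let $X=[-2,2]^n\times[-1,1]^n$. For $x,x'\in X$, let $A(x,x')$ be the Jacobian of the $n$-step output map along the regressors determined by $(x,x')$. By Rademacher's theorem it is defined almost everywhere, and its norm is at most $L^n$. On $L^2(X;(\mathbb C^n)^{\otimes q})$, define

$$(T\psi)(x')=\int_X\pi(x,x')\,A(x,x')^{\otimes q}\,\psi(x)\,dx .$$

Its Hilbert–Schmidt norm $\|T\|_2$ is bounded by a constant. For $m\ge2$, with $x_{m+1}=x_1$,

$$\operatorname{tr}T^m=\int_{X^m}\prod_{i=1}^m\pi(x_i,x_{i+1})\,\Big(\operatorname{tr}\big[A(x_m,x_1)\cdots A(x_1,x_2)\big]\Big)^q\,dx_1\cdots dx_m .$$

Where the product of densities is positive, the points $x_i$ describe an admissible solution of period $nm$. For almost every such choice, Lemma V.1 bounds the modulus of the inner trace by $n\lambda^{nm}$. The product of densities integrates to at most $|X|\sup\pi$. Hence $|\operatorname{tr}T^m|\le C\lambda^{nqm}$.

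We use the following facts from [3, Sec. XI.6]. The regularized determinant $d(\zeta)=\det_2(I-\zeta T)$ is entire and vanishes exactly where $I-\zeta T$ is not invertible. Near $0$ it equals $\exp(-\sum_{m\ge2}\zeta^m\operatorname{tr}T^m/m)$. Where it is nonzero, Carleman's inequality holds:

$$\|d(\zeta)(I-\zeta T)^{-1}\|\le\exp\big\{\tfrac12(1+|\zeta|^2\|T\|_2^2)\big\}.$$

The trace bound and analytic continuation give $|d(\zeta)|\ge c$ for $|\zeta|\le(\lambda')^{-nq}$. Cauchy's estimate for $(I-\zeta T)^{-1}$ then gives $\|T^m\|\le C(\lambda')^{nqm}$.

Start a solution from any initial condition, and let $A_m$ be the product of Jacobians from $\phi(n+1)$ to $\phi((m+1)n+1)$. The regressor $\phi(n+1)$ has a bounded density $\psi_0$ on $X$. For a coordinate vector $\mathbf e$,

$$\mathbf E(A_m\mathbf e)^{\otimes q}=\int_XT^m(\psi_0\,\mathbf e^{\otimes q}) .$$

The diagonal entries of this tensor are the $q$th moments of the entries of $A_m\mathbf e$. Since $q$ is even, $\mathbf E\|A_m\|^q\le C(\lambda')^{nqm}$.

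Join the two initial conditions by a segment with parameter $s\in[0,1]$. For each $s$, all regressors after time $n$ have densities. By Fubini's theorem, the chain rule therefore applies almost surely for almost every $s$. For $mn<k\le(m+1)n$, it gives

$$|y(k)-y'(k)|\le L^n\Delta\int_0^1\|A_m(s)\|\,ds .$$

Minkowski's inequality completes the proof. $\square$

Suppose a fixed model is uniformly within $t$ of $f$ on $D$, and is run from rest with the same white input and noise as the system. The telescoping in Lemma II.1, with Theorem V.2 applied conditionally to each term, shows that its error is $O(t)$ in every $L^q$, uniformly in time. Thus the amplification in Section IV is rare under the conditions of the identification experiment. It becomes likely when the noise is switched off or the input is chosen deliberately.

## VI. Discussion

Several points concern the scope of these results.

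- **Bandwidth.** The choice of $r$ was left open in [2]. For worst-case simulation over $\mathcal F$, the choice $r=\varepsilon_N$ is rate optimal and requires no knowledge of $L$, $M$ or $\lambda$. By Theorem IV.1, neither multistep fitting nor direct minimization of the simulation error improves this rate.
- **Steady-state records.** The record in [2] is taken in steady state, and the minimax rates are the same in that case. The upper bounds do not use the initial condition of the record. Also, by (2) and (3), the second half of a record of length $2N$ from rest is within $C\lambda^N$ in total variation of a steady-state record, so the lower bounds transfer.
- **Noise amplitude.** The condition $V\le1/8$ provides room to separate the two output levels in Lemma IV.1. We have not determined the exponent when the noise range is comparable to the whole output range.
- **Remaining gaps.** The bounds for the step response differ by a power of $\log N$, and those for white inputs differ by $\nu/(2n+2)$ in the exponent. Classes of smoother systems are not treated here.

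## VII. Concluding Remarks

Exponential input-to-output stability lets the kernel method estimate the one-step map of a Lipschitz IIR system, along its noise-free trajectories, at the rate of static regression. For $n\ge2$ and the small-noise classes studied here, the response cannot be estimated at that rate. The minimax exponent is multiplied by exactly $\log(1/\lambda)/\log(L/\lambda)$, even for the step response. The kernel model already attains this limit, so a faster rate requires stronger assumptions or a different experiment.
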